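# Learning Graphical Models from Their Marginals Is NP-Hard at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of bounded-degree graphical models from their low-order marginals. We prove that, given the exact mean vector of a hard-core model with degree three and bounded parameters, even the sign of a parameter is NP-hard to find. This answers a question of Bresler, Gamarnik and Shah. At degree $\Delta$, the problem stays hard given all marginals of order $\Delta-2$, while order $\Delta$ makes it easy. We also prove that recovering the graph of a bounded-degree Ising model from its means and covariances is NP-hard, and that membership in the marginal polytope is hard even with an almost maximal gap.

## 1 Introduction

We study moment matching, where a learner receives the low-order marginals of a graphical model and must find its parameters. This is the standard route to estimation in exponential families. The data are reduced to their sufficient statistics, and the maximum likelihood estimate is the model that reproduces them [20].

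This reduction loses no information, but it can make computation harder. From raw samples, Ising models with bounded degree and bounded parameters can be learned in polynomial time, and logarithmically many samples give constant accuracy [2, 4, 13, 19]. From sufficient statistics, estimation is intractable unless NP = RP. This was shown by Bresler, Gamarnik and Shah [3] for the hard-core model, and by Montanari [14] for the external fields of an antiferromagnetic Ising model.

Both proofs use the estimator as a gradient oracle in order to approximate a partition function, and both need inverse-polynomial accuracy. They do not exclude an efficient estimator that gets every parameter to within one percent, or one that finds the graph. The discussion in [3] asks whether there is a universal $c>0$ such that approximating every parameter within a factor $1+c$ is NP-hard. The situation is similar for deciding whether given marginals come from any distribution at all, where the classical hardness results concern exact membership in the marginal polytope [15, 17].

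A related question is how many more statistics one must keep to make learning tractable. Moments of order linear in the degree suffice [4], and Jayakumar et al. [11] show that an order linear in the $\ell_1$ width of an Ising model suffices. The reductions of [3, 14] give no matching lower bound.

**Our contribution** We answer the question of [3] affirmatively. Hardness holds for every multiplicative factor and every additive constant, on graphs of degree three, under a deterministic reduction. We then determine the order of the moments needed for efficient learning, up to one unit for hard-core models and up to a constant factor for Ising models. Finally, we show that realizable marginals are hard to distinguish from marginals at total variation distance almost one from all realizable ones. We know of no earlier hardness result at constant accuracy for these problems.

Section 2 defines the models and the learner's input. Section 3 recalls when the problem is easy and describes the obstacle to proving that it is hard. Section 4 states the main theorems and builds the reduction, and Section 5 concludes. The result on the marginal polytope and the remaining proofs follow the references.

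## 2 Model

### 2.1 Hard-Core and Ising Models

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree at most $\Delta$. We consider two families of distributions.

- *Hard-core models.* Here $x\in\{0,1\}^V$ ranges over the independent sets of $G$, and $P_\theta(x)\propto\exp(\sum_v\theta_vx_v)$.
- *Ising models.* Here $x\in\{\pm1\}^V$, and $P_\theta(x)\propto\exp(\sum_v\theta_vx_v+\sum_{uv\in E}\theta_{uv}x_ux_v)$, with $\theta_{uv}\ne0$ on $E$.

We call an Ising model *well conditioned* if all its nonzero parameters have absolute value in $[1/2,4]$.

### 2.2 Moment Tables

Write $x_A=\prod_{v\in A}x_v$. A *table of order $k$ and accuracy $\delta$* is a list of rational numbers $\hat\mu_A$ such that
$$|\hat\mu_A-\mathbb E_\theta x_A|\le\delta\qquad\text{for all }A\subset V\text{ with }|A|\le k.$$
For fixed $k$, this is equivalent to giving all marginals on $k$ vertices with error $O(\delta)$. The sufficient statistics have order one in a hard-core model, and order at most two in an Ising model.

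### 2.3 Order, Accuracy, and Complexity

Table 1 compares our results with earlier ones.

| Target | Order of the input | Required accuracy | Complexity |
|---|---|---|---|
| Hard-core parameters | $1$ | inverse polynomial | hard unless NP = RP [3] |
| Ising fields | $1$ | inverse polynomial | hard unless NP = RP [14] |
| Hard-core parameters | $1$ to $\Delta-2$ | any constant | NP-hard (Theorem 1) |
| Hard-core parameters | $\Delta$ | proportional to the input error | polynomial (Proposition 1) |
| Ising graph | up to $(\Delta-2)/60$ | one given edge | NP-hard (Theorem 2) |
| Ising graph | $2\Delta+1$ | all edges | polynomial [4] |

*Table 1: Complexity of Learning from Marginals.*

## 3 Moment Matching: Tractable Orders and the Obstacle to Hardness

### 3.1 Tractable Orders

Learning is easy once the table covers whole neighborhoods. The first part of the next statement is elementary, and the second is the neighborhood test of [4].

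**Proposition 1.** *Fix $\Delta$ and $\beta$, and let $\delta$ be smaller than a suitable constant.*

*(i) For hard-core models with $\|\theta\|_\infty\le\beta$, the graph and a table of order $\Delta$ and accuracy $\delta$ yield each parameter with error $O(\delta)$ in polynomial time.*

*(ii) For well-conditioned Ising models, a table of order $2\Delta+1$ and accuracy $\delta$ yields the graph in polynomial time.*

### 3.2 The Obstacle to Hardness

A direct reduction has to write down the marginals of a model that encodes a hard problem. Computing the marginals of such a model is usually hard as well. We therefore need models whose low-order marginals are easy to compute, while one parameter reveals whether a formula is satisfiable.

Zero-knowledge proofs have a similar property, since their local views can be simulated without a witness. Broadbent and Grilo [5] used this to prove that consistency of local density matrices is hard. Our setting brings two further requirements. With bounded degree and bounded parameters, every variable is noisy, and the noise must reveal nothing. Also, a large change in one parameter must be cancelled in every low-order marginal, including those next to it.

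## 4 Main Result

### 4.1 Conventions

We reduce from satisfiability of a 3-CNF formula $\Phi$ of length $b$, where $b$ is large. Let $\#\Phi$ be its number of satisfying assignments, and let
$$w=\mathbf 1\{\#\Phi>0\}.$$
Constants may depend on the order, the degree and the gap $B$ below, but never on $\Phi$. In this section, NP-hardness of a promise problem refers to deterministic many-one reductions.

### 4.2 Main Result

**Theorem 1.** *Fix $\Delta\ge3$ and $B>0$. There are constants $\beta,c>0$ with the following property. Consider hard-core models with $\|\theta\|_\infty\le\beta$ on a given graph of maximum degree $\Delta$, with a given vertex $v$. It is NP-hard to distinguish $\theta_v>B$ from $\theta_v<-B$ with either of these inputs:*

*(Exact version) the mean vector $\mathbb E_\theta x$, given exactly as a rational vector;*

*(Higher-order version) a table of order $\Delta-2$ and accuracy $2^{-n^c}$.*

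An approximation within any multiplicative factor preserves signs, so the exact version settles the question of [3].

**Theorem 2.** *Fix $k\ge2$. There is a constant $c>0$ with the following property. Given a table of order $k$ and accuracy $2^{-n^c}$ for a well-conditioned Ising model of degree at most $60k+2$, it is NP-hard to decide whether a given pair of vertices is an edge.*

For $k=2$, the input is the mean vector and the full covariance matrix. The models in Theorem 2 have $\ell_1$ width $O(k)$, so the required order grows linearly with both the degree and the width.

The two theorems share one reduction, which we now describe in four steps.

### 4.3 Step 0: Hiding a Parameter in a Model of Constant Size

A *probe* has a constant number of binary variables $y_i$ and of *public spins* $s_1,\dots,s_D\in\{\pm1\}$. Each $s_j$ is attached to one variable $y_{i(j)}$. The probe specifies two laws
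$$\pi_e(y,s)\propto\psi_e(y)\,\nu_e(s)\prod_{j=1}^D\bigl(1+r\,y_{i(j)}s_j\bigr),\qquad e\in\{0,1\}.\tag{1}$$
Here $r\in(0,1)$, $\psi_e\ge0$ and $\nu_e>0$ are rational. After rescaling, we may assume that each $\nu_e$ is integer valued.

A *cell* is a single variable $y_i$ or a pair $(y_{i(j)},s_j)$. The probe is *$k$-blind* if $\pi_0$ and $\pi_1$ have the same marginal on every union of at most $k$ cells. Thus the change from $\psi_0$ to $\psi_1$ is masked by the change from $\nu_0$ to $\nu_1$.

**Proposition 2.** *The following probes exist.*

*(i) For all integers $\Delta\ge3$ and $\Lambda\ge2$, there is a $(\Delta-2)$-blind probe with variables $y_0,\dots,y_\Delta\in\{0,1\}$. Each of $y_1,\dots,y_\Delta$ has $\Delta-1$ public spins, and $y_0$ has none. The functions $\psi_e$ are hard-core weights on the star with center $y_0$. They differ only in the parameter of $y_0$, which is $\ln\Lambda$ for $e=0$ and $-\ln\Lambda$ for $e=1$.*

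*(ii) For every $k\ge1$, there is a $k$-blind probe with variables $y_1,y_2\in\{\pm1\}$, each with $60k+1$ public spins, such that $r=1/2$, $\psi_0=1$ and $\psi_1=1+y_1y_2/2$.*

### 4.4 Step 1: Encoding the Formula

The functions $\nu_e$ are not pairwise. We realize $\nu_w$, without knowing $w$, by counting the zeros of a quadratic polynomial. The construction uses additive secret sharing, as in private circuits [10], and splits parities as in [6].

**Proposition 3.** *Fix a probe and an order $k$. From $\Phi$, one can construct in polynomial time a quadratic polynomial $H:\{\pm1\}^N\to\{0,1,2,\dots\}$ and a family of constant-size sets of variables, called blocks. The variables $z$ of $H$ include the public spins, $4H$ has integer coefficients, and:*

*(a) Every variable and every monomial of $H$ lies in a block. Each block contains at most one public spin.*

*(b) The number of zeros of $H$ with public part $s$ is proportional to $\nu_0(s)+2^b\,\#\Phi\,\nu_1(s)$.*

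*(c) Let $z$ be uniform among the zeros with public part $s$. The joint law of any collection of at most $k$ blocks depends on $s$ only through the public spins in those blocks. This law can be computed in polynomial time.*

By (b), the count is proportional to $(1+O(2^{-b}))\,\nu_w(s)$.

### 4.5 Step 2: Reduction to Bounded Degree and Bounded Parameters

Forcing $H=0$ directly would need unbounded parameters. Instead, we store each $z_i$ in the phase of a large ferromagnet and connect these ferromagnets through many separate vertices. Phase gadgets with almost independent terminals were used by Sly [18] to prove hardness of counting. We use planar gadgets, because we must also compute the marginals inside them.

**Memories.** Set $\eta=\min\{2^{-8},(1-r)/10\}$ and $t=1-\eta$. For positive integers $\ell$ and $M$, take the square grid with sites
$$[-3\ell,\,6\ell M+3\ell]\times[-3\ell,\,3\ell].$$
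Replace each site by a path on three vertices. One end receives the west and south edges, and the other receives the east and north edges. This graph is planar and has maximum degree three. A *memory* is the Ising model on it with weight $\prod_{uv}(1+t\sigma_u\sigma_v)$.

For $0\le a\le M$, let $p_a$ be the middle vertex of the site $(6\ell a,0)$. Let the *box* $B_a$ consist of the vertices of all sites within $\ell_\infty$ distance $2\ell$ of that site. The vertices $p_1,\dots,p_M$ are the *ports*, and $p_0$ serves as a reference.

Given the spins outside all boxes, the boxes are independent. Let $g_a$ be the conditional mean of $\sigma_{p_a}$, and let $m$ be its value when all the outside spins equal $+1$. This value does not depend on $a$, and $|g_a|\le m$ by monotonicity in the boundary condition.

The *phase* of the memory is $z=\operatorname{sign}(g_0)$, with ties broken by a fixed outside spin. It is uniform by symmetry. Lemma 1 in Section 7.4 shows that $m\ge1-5\eta$, and that the ports behave like independent spins of mean $mz$.

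**Links.** Write $4H=\text{const}-\sum_SA_Sz_S$, where $|S|\in\{1,2\}$, and set $R=N+b$. Take one memory for each variable $z_i$. Add the following factors, called *links*, using each port at most once.

- For each $S$, add $R|A_S|$ factors of the form
$$1+\frac{\operatorname{sign}(A_S)}{2m^{|S|}}\prod_{i\in S}\sigma^{(i)},$$
where $\sigma^{(i)}$ is a fresh port of memory $i$.
- For each public spin $s_j$, add the factor $1+(r/m)\,y_{i(j)}\sigma$, where $\sigma$ is a fresh port of the memory of $s_j$.

Let $L$ be the number of links. Set $M=L+k$ and $\ell=C_1(L+N+b)$, for a sufficiently large integer constant $C_1$. Let $\mathcal M_e$ be the model whose weight is the product of the memory weights, the links and $\psi_e(y)$. Its size is polynomial in $b$, and all link factors lie between two positive constants.

An *item* is a single variable, the two endpoints of a memory edge, or the set of variables of a link.

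**Proposition 4.** *Suppose that the probe is $k$-blind. Given $\Phi$ and at most $k$ items, one can compute their joint law under $\mathcal M_w$ with total variation error $O(2^{-b})$, in deterministic polynomial time and without knowing $w$.*

### 4.6 Step 3: Retrieving the Original Problems

**Proof of Theorem 2.** Use the probe of Proposition 2(ii). Then $\mathcal M_w$ is an Ising model of degree at most $60k+2$. Memory edges have parameter $\operatorname{atanh}(1-2^{-8})<4$. Since $m\ge0.98$, all other nonzero parameters have absolute value between $\operatorname{atanh}(1/2)>1/2$ and $0.6$. So the model is well conditioned.

Proposition 4 gives a table of order $k$ and accuracy $O(2^{-b})$. This is at most $2^{-n^c}$ for some $c>0$, because $n\le b^{O(1)}$. The pair $y_1y_2$ is an edge exactly when $w=1$. ∎

**Proof of Theorem 1.** Use the probe of Proposition 2(i), with $k=\Delta-2$ and $\ln\Lambda>B+1$. Write each memory spin as $2x-1$ with $x\in\{0,1\}$. Every memory edge and every two-variable link is then proportional to $\exp(ax+a'x'+Jxx')$. Here $a$ and $a'$ are bounded, and $|J|$ lies between two positive constants. Replace each such factor by a hard-core path between its endpoints.

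- If $J>0$, use one interior vertex of weight $\lambda$. It contributes $1+\lambda(1-x)(1-x')$, whose interaction coefficient is $\ln(1+\lambda)$.
- If $J<0$, use two interior vertices of weight $\lambda$. They contribute $1+\lambda(1-x)+\lambda(1-x')$, whose interaction coefficient is $\ln\frac{1+2\lambda}{(1+\lambda)^2}$.

Choose $\lambda$ so that the coefficient equals $J$, and absorb all one-variable factors into the vertex parameters. The result is a hard-core model of maximum degree $\Delta$ with bounded parameters. Its graph does not depend on $w$, and its marginal on the original variables is $\mathcal M_w$. The parameter of $v=y_0$ is still $(1-2w)\ln\Lambda$.

Given the original variables, the paths are independent, and each has a known law that depends on one item. So a moment of order at most $k$ is determined by the law of at most $k$ items. Proposition 4 now proves the higher-order version.

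For the exact version, keep the computed moments of order one. Their error is $O(2^{-b})$. By Lemma 2 in Section 7.6, they form the exact mean vector of a hard-core model whose parameters are within $1$ of those above. In this model $\theta_v>B$ if $w=0$, and $\theta_v<-B$ if $w=1$. ∎

> **Input:** a formula $\Phi$ and a fixed $k$-blind probe.
>
> *Step 1.* Build $H$, whose zeros give the public spins the weight $\nu_w$, up to a negligible error.
>
> *Step 2.* Build the memories and links. Compute the marginals of $\mathcal M_w$, using $\pi_0$ in place of the unknown $\pi_w$.
>
> *Step 3.* In the hard-core case, replace memory edges and two-variable links by paths.
>
> **Output:** a moment table for a model in which one parameter reveals $w$.

*Figure 1: The Reduction from Satisfiability to Moment Matching.*

## 5 Conclusion

We have shown that reducing data to sufficient statistics can make even coarse estimation intractable, for models that are easy to learn from samples. Restoring tractability requires moments of order linear in the degree. Theorems 1 and 2 measure error in the worst coordinate, and we leave open the error averaged over coordinates. We also do not decide order $\Delta-1$ for hard-core models, or the smallest bound $\beta$ at which hardness begins.

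## 6 Additional Result

Simulating marginals also shows that membership in the marginal polytope is hard to approximate. Here the work is done by the zero-knowledge PCP theorem.

**Theorem 3.** *For every rational $\gamma\in(0,1)$ there is an alphabet size $q$ with the following property. The input is a multigraph with a distribution $\mu_e$ on $[q]^2$ for each edge. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes these two cases:*

*(a) Some distribution on $[q]^V$ has exactly the edge marginals $\mu_e$.*

*(b) For every distribution on $[q]^V$, the total variation distance between its marginal on $e$ and $\mu_e$, averaged over the edges, is at least $1-\gamma$.*

**Proof.** By [9, Theorem 2 and Definition 2.11], 3SAT has a non-adaptive verifier that uses $O(\log b)$ random bits and reads $Q=O(1)$ proof bits, with two properties. If $\Phi$ is unsatisfiable, every proof is accepted with probability at most $1/2$. If $\Phi$ is satisfiable, there is a random proof that is always accepted, and a polynomial-time simulator samples any $b$ of its positions exactly.

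Consider the following game. One player receives the verifier's random string and returns $Q$ bits. The other receives one of the $Q$ positions at random and returns one bit. They win if the first answer is accepted and the two answers agree. For unsatisfiable $\Phi$, the value is at most $1-1/(2Q)$. Parallel repetition decreases the value exponentially, at a rate that depends only on this bound and the answer size [16]. So a constant number $h$ of repetitions brings it below $\gamma/2$.

Take the repeated questions as vertices and the question pairs, with multiplicity, as edges. Pad all answers to $Qh$ signs, so that $q=2^{Qh}$. Let $\mathcal S$ be the family of nonempty sets of signs that lie within the endpoints of one edge, and let $\chi_S$ be the product of the signs in $S$. For satisfiable $\Phi$, the random proof induces a law $P$ on labelings. Put $c_S=\mathbb E_P\chi_S$. Polynomially many simulator calls give estimates that satisfy $\sum_{S\in\mathcal S}|\hat c_S-c_S|\le\gamma/4$ with probability at least $0.99$. Define
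$$\mu_e=q^{-2}\Bigl(1+(1-\gamma/4)\sum_{S\text{ within }e}\hat c_S\chi_S\Bigr).$$
Let $U$ be the uniform law on labelings. When the estimates are accurate, the $\mu_e$ are the marginals of
$$(1-\gamma/4)P+\Bigl(\gamma/4+(1-\gamma/4)\sum_{S\in\mathcal S}(\hat c_S-c_S)\chi_S\Bigr)U.$$
The second term is nonnegative and the total mass is one. So (a) holds, and each $\mu_e$ is a distribution with mass at least $1-\gamma/4$ on winning pairs.

Run this procedure on an arbitrary $\Phi$, and declare it unsatisfiable if the last property fails. If the property holds and $\Phi$ is unsatisfiable, every law on labelings wins with average probability at most $\gamma/2$, which gives (b). A distinguishing algorithm would therefore decide 3SAT. ∎

## 7 Proofs

### 7.1 Proof of Proposition 1

(i) Conditioning on the neighbors of $v$ gives
$$\mathbb Ex_v=\frac{e^{\theta_v}}{1+e^{\theta_v}}\,\mathbb E\prod_{u\sim v}(1-x_u).$$
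The last expectation is a combination of moments of order at most $\Delta$, and it is at least $(1+e^\beta)^{-\Delta}$. Solving for $\theta_v$ gives the claim.

(ii) The table gives the conditional law of $x_v$ given $(x_U,x_W)$, with error $O(\delta)$, for all disjoint $U,W\subset V\setminus\{v\}$ of size at most $\Delta$. If $U$ contains all neighbors of $v$, this law does not depend on $x_W$. Otherwise, let $W$ be the set of missing neighbors. Flipping one of them changes the law by at least a positive constant. So the neighborhood of $v$ is the smallest $U$ that passes the test for every $W$. ∎

### 7.2 Proof of Proposition 2

**(i)** Let $s_{i,1},\dots,s_{i,\Delta-1}$ be the public spins of $y_i$. We call these spins together with $y_i$ the $i$-th branch. For rational $r\in(0,1)$, set
$$K=\frac r{1-r},\qquad\kappa=r^{-\Delta},\qquad f_i(s)=1-\kappa\prod_{j=1}^{\Delta-1}s_{i,j}.$$
With $\lambda_0=\Lambda$ and $\lambda_1=1/\Lambda$, define
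$$\psi_e(y)=\lambda_e^{y_0}\prod_{i=1}^\Delta K^{y_i}(1-y_0y_i),\qquad\nu_0=1,\qquad\nu_1=1+(\Lambda^2-1)\prod_{i=1}^\Delta f_i.$$
Each $f_i$ equals $1-\kappa$ or $1+\kappa$, so $\prod_if_i\ge-(\kappa-1)(1+\kappa)^{\Delta-1}$. Hence $\nu_1>0$ when $r$ is close enough to one.

Fix at most $\Delta-2$ cells. We show that the unnormalized weights in (1) have the same marginal on these cells together with $y_0$.

Suppose that $y_0=0$. Some branch $i$ meets none of the cells. Summing over $y_i$ and averaging over its public spins gives
$$\mathbb E_s\Bigl[f_i(s)\Bigl(1+K\prod_j(1+rs_{i,j})\Bigr)\Bigr]=1+K-\kappa Kr^{\Delta-1}=0.$$
So the second term of $\nu_1$ contributes nothing, and the two marginals agree.

Suppose that $y_0=1$. All other $y_i$ vanish, and the weight is $\lambda_e\nu_e(s)$. Every branch has a public spin outside the cells. Averaging over one such spin per branch replaces each $f_i$ by $1$. The result is $\Lambda$ for both values of $e$. This proves (i).

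**(ii)** We use the duality between indistinguishable distributions and low-degree polynomials, as in [1]. Let $d=60k+1$. For $y=\pm1$, let $\rho_y$ be the product law on $\{\pm1\}^d$ with coordinate means $y/2$, and write $\mathbb E_y$ for its expectation. We first find a function $f$ such that
$$\|f\|_\infty\le\tfrac43,\qquad\mathbb E_y[fp]=y\,\mathbb E_y[p]\quad\text{for }y=\pm1\text{ and all polynomials }p\text{ of degree at most }k.\tag{2}$$

The functions $\prod_{j\in T}(2s_j-y)/\sqrt3$ are orthonormal under $\rho_y$ and bounded by $3^{|T|/2}$. Expanding $p$ in this basis gives
$$\|p\|_\infty\le\sum_{j\le k}\binom dj3^j\;\mathbb E_y|p|\le(183e)^k\,\mathbb E_y|p|.$$
Chernoff's bound gives $\rho_y(y\sum_js_j<0)\le(3/4)^{d/2}$. Since $183e\,(3/4)^{30}<1/8$, we obtain
$$\mathbb E_y\Bigl[|p|\,\mathbf 1\Bigl\{y\sum_js_j<0\Bigr\}\Bigr]\le\tfrac18\,\mathbb E_y|p|.$$
Let $p_+$ and $p_-$ have degree at most $k$. Split the cube according to the sign of $\sum_js_j$, which is never zero, and apply the triangle inequality on each half. This gives
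$$\sum_s|\rho_+p_++\rho_-p_-|\ge\tfrac34\bigl(\mathbb E_+|p_+|+\mathbb E_-|p_-|\bigr).$$
So the linear functional $\rho_+p_++\rho_-p_-\mapsto\mathbb E_+p_+-\mathbb E_-p_-$ is well defined on a subspace of $\ell_1$, with norm at most $4/3$. Its Hahn–Banach extension is a function $f$ satisfying (2). The constraints (2) define a rational polytope, so $f$ can be taken rational.

Let $s^1$ and $s^2$ be the public spins of $y_1$ and $y_2$. Set
$$\nu_0=1,\qquad\nu_1=1-\tfrac12f(s^1)f(s^2)\ge\tfrac19.$$
For fixed $y$, the product in (1) is $4^d\rho_{y_1}(s^1)\rho_{y_2}(s^2)$. Consider the marginal on $y$ and at most $k$ public spins. By (2), inserting $\nu_1$ multiplies it by $1-y_1y_2/2$. Inserting $\psi_1$ multiplies it by $1+y_1y_2/2$. The product of these two factors is the constant $3/4$, so the normalized marginals agree. ∎

### 7.3 Proof of Proposition 3

We identify a spin $z$ with the bit $(1+z)/2$.

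**The circuit.** Build a circuit of NAND gates whose inputs are $s$, a bit $e$, an assignment $\alpha$ for $\Phi$, a string $\omega\in\{0,1\}^b$, and a nonnegative integer $j$ with a sufficiently large constant number of bits. It accepts when $j<\nu_e(s)$ and one of the following holds:

- $e=0$, $\alpha=0$ and $\omega=0$;
- $e=1$ and $\alpha$ satisfies $\Phi$.

For each $s$, it accepts $\nu_0(s)+2^b\,\#\Phi\,\nu_1(s)$ inputs.

Give each wire a *private variable* $u_a$. Over $\mathbb F_2$, impose $u_c=1+u_au_{a'}$ at each gate and $u_c=1$ at the output. For each input wire that carries a public bit, impose that its private variable equals that bit. Solutions correspond one to one to accepted inputs. By adding dummy gates, we ensure that every variable occurs in an equation.

**Sharing.** Replace each private variable by the sum of $2k+1$ new bits, its *shares*, and expand. Each equation becomes $\sum_{i=1}^T\zeta_i=0$, where $T$ is bounded by a constant. Each term $\zeta_i$ is a constant, a public bit, a share, or a product of two shares. Also $T>k$, because the shares of $u_c$ appear as separate terms.

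For each equation, introduce a bit $\xi_{ii'}$ for every edge of the complete graph on $\{1,\dots,T\}$. Replace the equation by the $T$ *checks*
$$\zeta_i+\sum_{i'\ne i}\xi_{ii'}=0\pmod2.\tag{3}$$
On a connected graph, prescribed parities at the vertices can be realized by edge bits exactly when their sum is even. The number of realizations is then the size of the cycle space. So every solution $(s,u)$ has the same number of extensions to shares and edge bits, and nothing else has an extension.

**The polynomial.** If $\zeta_i$ is a product $aa'$ of two shares, represent it by a new bit $\zeta$ with the penalty $aa'-2a\zeta-2a'\zeta+3\zeta$. This is zero when $\zeta=aa'$, and a positive integer otherwise. Enforce (3) by the integer penalty
$$\Bigl(\zeta_i+\sum_{i'\ne i}\xi_{ii'}-\sum_{h=1}^{\lceil\log_2T\rceil}2^hc_h\Bigr)^2,$$
where the $c_h$ are new bits. These penalties can vanish exactly when the check holds, and the new bits are then uniquely determined.

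Let $H$ be the sum of all penalties. The block of a check consists of the variables in its penalties. Claims (a) and (b) follow, and $4H$ has integer coefficients when written in spins.

**Local laws.** Fix a solution $(s,u)$, draw an extension uniformly, and select at most $k$ blocks. They contain at most $2k$ shares, which are therefore independent and uniform.

Now condition on all the shares. The edge bits of different equations are independent, and those of one equation are uniform on an affine space. Their restriction to the edges that meet selected checks is thus uniform on the projection of this space.

This projection consists of all assignments that satisfy the selected checks. Indeed, the unselected checks form a nonempty complete graph, and their residual parities have even sum. So every such assignment extends.

The selected blocks can therefore be generated as follows: draw their shares uniformly, draw their edge bits uniformly subject to their checks, and fill in the determined bits. This rule uses only the public bits in these blocks, and it does not depend on $u$. It involves a constant number of variables, which proves (c). ∎

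### 7.4 Technical Lemma: Memories

**Lemma 1.** *Let $\varepsilon=63\ell(M+1)8^{-\ell}$. In a single memory without links:*

*(i) $1-5\eta\le m\le2t/(1+t^2)<1$.*

*(ii) $\mathbb E|g_a-mz|\le2\varepsilon$ for $1\le a\le M$.*

*(iii) The number $m$ and any moment $\mathbb E\sigma_A$ can be computed exactly in time polynomial in the size of the memory.*

**Proof.** We use the random-cluster representation of the Ising model, through the following standard facts [8].

- The correlation of two spins is the probability that they are joined by open edges. With plus boundary conditions, the mean of a spin is the probability that it is joined to the boundary under the wired measure.
- Under any boundary condition, the open edges dominate independent percolation with parameter $t$.
- Given that a circuit is open, and given the edges outside it, the edges inside it follow the wired measure.
- The mean of a spin under plus boundary conditions increases when the domain shrinks.

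In independent percolation with parameter $t$, call a site *good* if its two internal edges and its east and north edges, when present, are open. Sites are independently bad with probability at most $4\eta$. A nearest-neighbor path of good sites gives an open path. By planar duality, such paths can be blocked only by paths of bad sites in which diagonal steps are allowed.

(i) The port is joined to the outside of its box unless its site is bad or is surrounded by a bad circuit. There are at most $j8^j$ surrounding circuits of length $j$. Since $32\eta\le1/8$,
$$1-m\le4\eta+\sum_{j\ge4}j(32\eta)^j\le5\eta.$$
For the upper bound, fix the two neighbors of the port to $+1$.

(ii) Around each of $p_0$ and $p_a$, consider the annulus of sites at distance in $(\ell,2\ell]$. Let $\mathcal E$ be the event that each annulus contains an open circuit surrounding its center, and that the two outermost such circuits are joined by an open path outside their interiors.

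This event holds whenever nine rectangles are crossed lengthwise by open paths. They are the four sides of each annulus, and the horizontal strip of heights $1,\dots,\ell$ along the whole memory. Each has width $\ell$ and length at most $7\ell(M+1)$. A rectangle with no good crossing contains a path of $\ell$ bad sites starting on a long side. By domination,
$$\Pr(\mathcal E^c)\le9\cdot7\ell(M+1)(32\eta)^\ell\le\varepsilon.$$

Condition on the two outermost circuits and on all edges outside them. This determines whether $\mathcal E$ holds, and the two interiors are independent and wired. Each circuit lies within its box, so each center is joined to its circuit with probability at least $m$. Therefore
$$\mathbb E[g_0g_a]=\mathbb E[\sigma_{p_0}\sigma_{p_a}]\ge m^2(1-\varepsilon).$$

If $zg_a\ge0$, then $g_0g_a\le mzg_a$. If $zg_a<0$, then $g_0g_a\le0$ and $m-zg_a\le2m$. In both cases,
$$|g_a-mz|=m-zg_a\le\frac2m\,(m^2-g_0g_a).$$
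Taking expectations proves (ii).

(iii) Odd moments vanish. For even $|A|$, choose an edge set $F$ whose odd-degree vertices are exactly $A$. Then $\sigma_A=\prod_{uv\in F}\sigma_u\sigma_v$, and
$$\sigma_u\sigma_v(1+t\sigma_u\sigma_v)=t\,(1+t^{-1}\sigma_u\sigma_v).$$
So $\mathbb E\sigma_A$ is $t^{|F|}$ times a ratio of two sums of the form $\sum_\sigma\prod_{uv}(1+t_{uv}\sigma_u\sigma_v)$. On a planar graph with positive rational $t_{uv}$, such sums are computable exactly in polynomial time by the Pfaffian method [7, 12]. Finally, $m$ is a two-spin correlation in the planar graph obtained by contracting the complement of a box to one vertex. ∎

### 7.5 Proof of Proposition 4

Fix the items, and let $T$ be the set of their memory vertices. Call a port *exposed* if its box meets $T$, and let $X$ be the set of exposed ports. Distinct boxes are not adjacent, so each item meets at most one box in each memory. We regard an unused port as carrying a one-variable link equal to $1$.

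**An ideal law.** Let $\mathbb P$ be the joint law of the phases $z$, the ports and $\sigma_T$ when the memories are independent and have no links. Define a second law $\mathbb P'$ as follows.

1. Draw $z$ uniformly.
2. Draw the ports independently, with mean $mz_i$ in memory $i$.
3. Draw $\sigma_T$ from $\mathbb P(\,\cdot\mid z,\sigma_X)$.

Under $\mathbb P$, the boxes are independent given the outside spins, and these spins determine $z$. By Lemma 1(ii), replacing an unexposed port by an independent spin of mean $mz_i$ costs at most $\varepsilon$ in total variation. Replacing the marginal law of $(z,\sigma_X)$ in the same way costs at most $|X|\varepsilon$. Hence
$$d_{TV}(\mathbb P,\mathbb P')\le NM\varepsilon.$$

Let $W$ be the product of $\psi_w(y)$ and all links. The model $\mathcal M_w$ is obtained by weighting $\mathbb P$ by $W$ and normalizing. For every value of the ports, $\sum_yW$ lies in $[C^{-L},C^L]$ for a constant $C$. So the weighted versions of $\mathbb P$ and $\mathbb P'$ are within total variation distance $2C^{2L}NM\varepsilon$. This is at most $2^{-b}$ when $C_1$ is large enough. From now on we work with the weighted version of $\mathbb P'$.

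**The law of the phases.** Each port belongs to one link, so we may average the links separately given $(z,y)$. A link for the monomial $S$ averages to $1+\operatorname{sign}(A_S)z_S/2$, which is proportional to $3^{\operatorname{sign}(A_S)z_S/2}$. A probe link averages to $1+ry_{i(j)}s_j$. The law of $(z,y)$ is therefore proportional to
$$9^{-RH(z)}\,\psi_w(y)\prod_j\bigl(1+ry_{i(j)}s_j\bigr).$$
The polynomial $H$ has zeros, and it is at least $1$ elsewhere. So $H\ne0$ has probability $O(2^N9^{-R})=O(2^{-b})$. By Proposition 3(b), the law of $(z,y)$ is within $O(2^{-b})$ of the following one:
$$\text{draw }(y,s)\sim\pi_w,\text{ then draw }z\text{ uniformly among the zeros of }H\text{ with public part }s.\tag{4}$$

**Each item needs one block or one cell.** Given $(z,y)$, the ports of different links are independent. Those of one link have an explicit law, which involves only the phases and the probe variable at that link. The conditional law of $\sigma_T$ is unchanged by the weighting. It factors over the memories and uses only their phases and exposed ports.

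Each item involves at most one link. What it requires from $(z,y)$ is thus one of the following:

- the phases in one monomial of $H$, or a single phase, which lie in one block by Proposition 3(a);
- a pair $(y_{i(j)},s_j)$ or a single probe variable, which is a cell.

So we need the joint law under (4) of $k_1$ blocks and $k_2$ cells, with $k_1+k_2\le k$. Each block contains at most one public spin. By Proposition 3(c), this law is computable from the marginal of $\pi_w$ on at most $k$ cells. The probe is $k$-blind, so we may use $\pi_0$ instead.

**Computing the conditional law of $\sigma_T$.** In one memory, let $T'$ consist of its vertices in $T\cup X$. This set has constant size. The joint law of $(z,\sigma_{T'})$ under $\mathbb P$ is determined by the numbers $\mathbb E\sigma_A$ and $\mathbb E[z\sigma_A]$ for $A\subset T'$. The former are given by Lemma 1(iii).

Since $M>k$, some port $p_a$ has a box that avoids $T'$. Then, by Lemma 1(ii),
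$$\mathbb E[\sigma_{p_a}\sigma_A]=\mathbb E[g_a\sigma_A]=m\,\mathbb E[z\sigma_A]+O(\varepsilon),$$
which gives the latter. By Lemma 1(i), each value of the phase and the exposed ports has probability at least $\frac12((1-m)/2)^k$, which is bounded below by a positive constant. So we obtain the conditional law with error $O(\varepsilon)$.

All these computations are deterministic and take polynomial time, and none of them uses $w$. The errors sum to $O(2^{-b})$. ∎

### 7.6 Technical Lemma: Exact Means

**Lemma 2.** *For all $\Delta$ and $\beta$ there is $c_0>0$ with the following property. Consider a hard-core model of degree at most $\Delta$ with $\|\theta\|_\infty\le\beta$. If $\|\hat\mu-\mathbb E_\theta x\|_2<c_0/(2n)$, then $\hat\mu=\mathbb E_{\theta'}x$ for some $\theta'$ with $\|\theta'-\theta\|_2<1$.*

**Proof.** Let $Z$ be the partition function, and set $F(\vartheta)=\ln Z(\vartheta)-\hat\mu^\top\vartheta$. Its gradient is $\mathbb E_\vartheta x-\hat\mu$, and its Hessian is the covariance matrix of $x$.

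Suppose that $\|\vartheta-\theta\|_2\le1$. Any unit vector $a$ has a coordinate $v$ with $a_v^2\ge1/n$. The neighbors of $v$ are all empty with probability at least $(1+e^{\beta+1})^{-\Delta}$. On that event, the conditional variance of $x_v$ given the other variables is bounded below by a positive constant. Hence, for a suitable $c_0$,
$$\operatorname{Var}_\vartheta(a^\top x)\ge a_v^2\,\mathbb E_\vartheta\operatorname{Var}_\vartheta(x_v\mid x_{V\setminus\{v\}})\ge c_0/n.$$
On the unit sphere around $\theta$, we therefore have
$$F(\vartheta)\ge F(\theta)-\|\hat\mu-\mathbb E_\theta x\|_2+\frac{c_0}{2n}>F(\theta).$$
So $F$ attains its minimum over the unit ball at an interior point $\theta'$, where its gradient vanishes. ∎
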